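# Sharp Thresholds for the Regularization Parameter in the Estimation of a Potential with Bilateral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For least squares estimation of $c$ in $-\Delta u+cu=k$ from $H^1_0$ data, Colonius and Kunisch obtained stability when the regularization parameter $\beta$ exceeds a multiple of the squared data error $\delta^2$. We determine how far this restriction can be relaxed for small $\beta$ and $\delta$. The domain is smooth and of dimension $n\le4$, the source is Lipschitz, and $c$ lies between bounded, nonnegative, uniformly separated bounds.

If the zeros of the exact state are nondegenerate up to the boundary, uniqueness and stability require no lower bound on $\beta$ when $n\le2$ or the boundary flux has no zero. Otherwise $\beta>C\delta^{12}$ suffices for $n=3$ and $\beta>C\delta^6$ for $n=4$. These exponents are optimal whenever the flux has a simple zero: two global minimizers then occur at this scale. Without nondegeneracy the exponent $2$ is optimal.

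**Key words:** parameter estimation, bilateral constraints, sensitivity analysis, nonuniqueness, nodal sets

**AMS Subject Classifications:** 49K40, 35R30, 65J20

## 1 Introduction

This paper asks how much regularization makes a constrained parameter estimation problem uniquely solvable and stable. The problem is

$$
\min\ J_z(c)=\tfrac12\|u(c)-z\|^2+\tfrac\beta2|c|_2^2
\quad\text{over } Q_{ad}=\{c\in L^2: z_1\le c\le z_2\},
\tag{$\mathcal P_{\beta,z}$}
$$

where $u(c)\in H^1_0(\Omega)$ solves $-\Delta u+cu=k$. Here $|\cdot|_p$ is the $L^p$ norm and $\|v\|=|\nabla v|_2$. By a solution we always mean a global minimizer.

Let $\mathcal V=u(Q_{ad})$ be the attainable set. Building on [5], Colonius and Kunisch [6, Section 3.2] verified the hypotheses of their sensitivity theory for small $\beta$ satisfying

$$
\beta>C\operatorname{dist}(z,\mathcal V)^2 . \tag{1.1}
$$

This gives Lipschitz continuity and directional differentiability of the solution. To decide whether (1.1) is needed, fix an exact state $u^\dagger\in\mathcal V$ and put

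$$
\rho(\beta)=\inf\{\|z-u^\dagger\|:\ (\mathcal P_{\beta,z})\text{ has two solutions with different states}\}.
$$

Under the standing assumptions of Section 2, the answer depends on the dimension and on the zeros of $u^\dagger$. In the following summary $\beta$ is small, "nondegenerate" means hypothesis (H1) below, and the flux is the normal derivative of $u^\dagger$ on the boundary.

| Exact state | $n$ | $\rho(\beta)$ |
|---|---|---|
| nondegenerate | $1,2$ | bounded away from $0$, also at $\beta=0$ |
| nondegenerate, flux without zeros | $3,4$ | bounded away from $0$, also at $\beta=0$ |
| nondegenerate, flux with a simple zero | $3$ | of exact order $\beta^{1/12}$ |
| nondegenerate, flux with a simple zero | $4$ | of exact order $\beta^{1/6}$ |
| worst case over sources and states | $\le4$ | of exact order $\beta^{1/2}$ |

For a smooth exact coefficient and a smooth source, adding almost any constant to the source puts us in one of the first four rows. Thus (1.1) is optimal as a general statement, but is generically far from necessary.

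Several earlier results are related. Chavent and Kunisch [3] study output least squares stability for a planar diffusion coefficient. For the potential problem, [9, 10] estimate the error of regularized solutions, which does not decide their uniqueness. Ahmad Ali, Deckelnick and Hinze [1] prove global optimality in semilinear control when the adjoint state is bounded by a multiple of a positive power of the regularization parameter. Like [1] and [6], we start from an exact expansion of the cost. The additional observation is that the two bounds confine its negative part to a thin layer, which can be estimated sharply. That fixing the sign of the state convexifies such bilinear constraints was used in [2].

Targets with several minimizers were constructed for semilinear problems by Pighin [12]. Christof and Hafemeyer [4] obtained them for general nonaffine tracking problems, using the convexity of Chebyshev sets [11]. These results do not say how close such targets are to attainable data. Our Lemma 2.4 is a quantitative form of this classical argument and of the minimax approach of Ricceri [13]. To our knowledge, the orders in the table are new, apart from the general lower bound $\beta^{1/2}$.

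Section 2 contains the uniqueness and nonuniqueness theorems. Section 3 applies them to generic sources and gives the worst case examples.

## 2 General Theory

Throughout, $\Omega\subset\mathbb R^n$, $1\le n\le4$, is a bounded domain with $C^\infty$ boundary $\Gamma$, and $k$ is Lipschitz on $\overline\Omega$. The bounds are measurable and satisfy

$$
0\le z_1,\qquad z_1+\gamma\le z_2\le b
$$

with constants $\gamma,b>0$. These assumptions are stronger than those of [6], and only the datum $z$ will be perturbed.

We write $A(c)=-\Delta+c$ and denote the inner product of $H^1_0$ by $\langle\cdot,\cdot\rangle$. Let $K$ be such that $|v|_4\le K\|v\|$. The letters $C$ and $\kappa$ denote positive constants which may change from line to line but do not depend on $\beta$, $z$ or the length scales introduced below. We use the maximum principles and the $W^{2,p}$ and Schauder estimates of [8].

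The set $\mathcal V$ is bounded in $W^{2,p}$ for every $p<\infty$. Consequently $c\mapsto u(c)$ is continuous from $Q_{ad}$ with the weak topology into $H^1_0$, the set $\mathcal V$ is compact, and solutions exist for all $\beta\ge0$. If $\beta>0$, different solutions have different states, since the coefficients producing a given state form a convex set.

For $c_0\in Q_{ad}$ and $z\in H^1_0$, put $u_0=u(c_0)$ and define the adjoint state $\lambda\in H^1_0$ by

$$
A(c_0)\lambda=-\Delta(u_0-z).\quad\text{Then}\quad \|\lambda\|\le\|u_0-z\|. \tag{2.1}
$$

For a second coefficient $c\in Q_{ad}$ we use the notation

$$
h=c-c_0,\qquad v=u(c)-u_0,\qquad M^2=\|v\|^2+\beta|h|_2^2 .
$$

Since $A(c_0)v=-h\,u(c)$, we have

$$
J_z(c)-J_z(c_0)=\tfrac12M^2+\int(\beta c_0-\lambda u_0)h-\int\lambda hv. \tag{2.2}
$$

If $c_0$ is a solution, then for every $c\in Q_{ad}$

$$
(\beta c_0-\lambda u_0)h\ge0\quad\text{a.e.} \tag{2.3}
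$$

For $\beta>0$ this says that $c_0=\Pi(\lambda u_0/\beta)$, where $\Pi$ is the pointwise projection onto $[z_1,z_2]$.

We first record what the argument of [6] gives for $\rho$.

**Proposition 2.1** *For every $u^\dagger\in\mathcal V$ we have $\rho(\beta)\ge\kappa\sqrt\beta$ for all small $\beta>0$.*

**Proof:** Let $c^\dagger$ be the element of $Q_{ad}$ of least norm with state $u^\dagger$. Every solution $c_0$ satisfies

$$
\|u_0-z\|^2\le\|u^\dagger-z\|^2+\beta(|c^\dagger|_2^2-|c_0|_2^2).
$$

As $(\beta,z)\to(0,u^\dagger)$, all weak cluster points of $c_0$ have state $u^\dagger$. Hence $\liminf|c_0|_2\ge|c^\dagger|_2$ and

$$
\|u_0-z\|^2\le\|u^\dagger-z\|^2+o(\beta). \tag{2.4}
$$

If $\|z-u^\dagger\|\le\sqrt\beta/(4K^2)$ and $\beta$ is small, it follows that $K^2\|\lambda\|\le\sqrt\beta/2$. Since

$$
\Big|\int\lambda hv\Big|\le K^2\|\lambda\|\,|h|_2\|v\|, \tag{2.5}
$$

(2.2) and (2.3) give $J_z(c)-J_z(c_0)\ge M^2/4$ for all $c\in Q_{ad}$. □

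To describe the zeros of a state up to the boundary, fix $d\in C^\infty(\overline\Omega)$ which is positive in $\Omega$ and equals $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. Hardy's inequality states that $|v/d|_p\le C|\nabla v|_p$ on $W^{1,p}_0$ for $1<p<\infty$.

**Lemma 2.1** *The map $u\mapsto u/d$ is continuous from $\mathcal V\subset H^1_0$ into $C^1(\overline\Omega)$, and its range is compact.*

All lemmas are proved at the end of this section. Put $g^\dagger=u^\dagger/d$. On $\Gamma$ this is the inner normal derivative of $u^\dagger$. We shall use the following hypotheses.

**(H1)** $|g^\dagger|+|\nabla g^\dagger|>0$ on $\overline\Omega$.

**(H2)** $g^\dagger$ has no zero on $\Gamma$.

**(H3)** $g^\dagger$ has a zero on $\Gamma$ at which its tangential gradient does not vanish.

Define

$$
\alpha=\begin{cases}0&\text{if $n\le2$ or (H2) holds},\\ (n-2)/12&\text{otherwise},\end{cases}
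$$

with the convention $0^0=1$.

**Theorem 2.1** *Let (H1) hold. There exists $\varepsilon\in(0,1]$ such that for all $\beta\in[0,\varepsilon]$ and all $z$ in*

$$
U_\beta=\{z\in H^1_0:\ \|z-u^\dagger\|<\varepsilon,\ \operatorname{dist}(z,\mathcal V)<\varepsilon\beta^\alpha\}
$$

*problem $(\mathcal P_{\beta,z})$ has a unique solution $c_z$. In particular $\rho(\beta)\ge\varepsilon\beta^\alpha$. With $u_z=u(c_z)$,*

$$
\|u_z-u_{z'}\|^2+\beta|c_z-c_{z'}|_2^2\le4\|z-z'\|^2\qquad\text{for } z,z'\in U_\beta. \tag{2.6}
$$

*If $\beta>0$ and $\lambda_z$ denotes the adjoint state, then $z\mapsto(c_z,u_z,\lambda_z)$ is directionally differentiable from $U_\beta$ into $L^2\times H^1_0\times H^1_0$. Its derivative in direction $\xi$ is the unique solution of*

$$
\begin{gathered}
A(c_z)\dot u=-\dot c\,u_z,\qquad A(c_z)\dot\lambda=-\Delta(\dot u-\xi)-\dot c\,\lambda_z,\\
\dot c=\Pi'\big(\lambda_zu_z/\beta;\ (\dot\lambda u_z+\lambda_z\dot u)/\beta\big),
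\end{gathered}\tag{2.7}
$$

*where $\Pi'$ is the pointwise directional derivative of $\Pi$.*

The next theorem shows that the exponent $(n-2)/12$ cannot be lowered. It does not require (H1).

**Theorem 2.2** *Let $n\in\{3,4\}$ and let (H3) hold. Then*

$$
\rho(\beta)\le C\beta^{(n-2)/12}
$$

*for all sufficiently small $\beta\ge0$. In particular $\rho(0)=0$.*

**Remark 2.1** Where uniqueness of the state fails, so does continuity. Let $u^1\ne u^2$ be optimal states for $z$, put $e=u^1-u^2$, and let $t>0$. Adding optimality inequalities shows that optimal states for $z+te$ satisfy $\langle u-u^1,e\rangle\ge0$, while those for $z-te$ satisfy $\langle u-u^2,e\rangle\le0$. The two families stay at distance at least $\|e\|$ as $t\to0$.

The proof of Theorem 2.1 rests on an estimate for the weight

$$
W(\lambda,u)=\beta^{-1}\lambda^2\,\mathbf 1_{\{|\lambda u|\le2b\beta\}} .
$$

**Lemma 2.2** *Let (H1) hold. There are a ball $\mathcal G$ around $g^\dagger$ in $C^1(\overline\Omega)$, all of whose elements satisfy (H1), and a constant $C_0$ with the following property. Let $0<\beta\le1$, $u/d\in\mathcal G$, $\lambda\in H^1_0$, $v\in H^2\cap H^1_0$ and $h\in L^2$, and suppose that $|\Delta v|\le b|v|+|hu|$ a.e. Then*

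$$
\int W(\lambda,u)v^2\le C_0\,\beta^{-\alpha}\|\lambda\|\,(\|v\|^2+\beta|h|_2^2).
$$

**Proof of Theorem 2.1:** The proof has three steps.

(i) We establish quadratic growth. Let $0<\beta\le\varepsilon$, $z\in U_\beta$, and let $c_0$ be any solution. Since $\alpha\le1/6$,

$$
\|\lambda\|\le\|u_0-z\|\le\operatorname{dist}(z,\mathcal V)+\sqrt\beta\,|z_2|_2\le(\varepsilon+\varepsilon^{1/3}|z_2|_2)\beta^\alpha .
$$

By Lemma 2.1 we can fix $\varepsilon$ so small that always

$$
u_0/d\in\mathcal G,\qquad C_0\beta^{-\alpha}\|\lambda\|\le\tfrac1{16}. \tag{2.8}
$$

Let $c\in Q_{ad}$ satisfy $u(c)/d\in\mathcal G$. For $0\le\theta\le1$ put $u_\theta=u_0+\theta v$ and $\eta_\theta=\beta c_0-\lambda u_\theta$. We claim that almost everywhere

$$
-\eta_1h\le\tfrac\beta8h^2+2S,\qquad S=\int_0^1W(\lambda,u_\theta)v^2\,d\theta . \tag{2.9}
$$

Only points with $\eta_1h<0$ need attention. There $\eta_0h\ge0$ by (2.3), so the interval between $\eta_0$ and $\eta_1$ contains $0$. Its length is $|\lambda v|\ge|\eta_1|$. Hence $|\eta_\theta|\le b\beta$ on a set of $\theta$ of measure at least $\min(|\eta_1|,b\beta)/|\lambda v|$. For these $\theta$ we have $|\lambda u_\theta|\le2b\beta$, and therefore

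$$
S\ge\beta^{-1}|\eta_1|\min(|\eta_1|,b\beta).
$$

If $|\eta_1|\ge b\beta$, (2.9) follows from $|h|\le b$. Otherwise it follows from $|\eta_1h|\le\beta h^2/8+2\eta_1^2/\beta$.

For every $\theta$ we have $u_\theta/d\in\mathcal G$ and

$$
\Delta v=((1-\theta)c+\theta c_0)v+hu_\theta .
$$

Thus Lemma 2.2 and (2.8) give $\int S\le M^2/16$. The right hand side of (2.2) equals $M^2/2+\int\eta_1h$, so (2.9) yields

$$
J_z(c)-J_z(c_0)\ge\tfrac14M^2. \tag{2.10}
$$

(ii) We prove uniqueness and (2.6). Let $c_0$ and $c$ be solutions for $z,z'\in U_\beta$. By (2.8), inequality (2.10) applies with either one as base point. Adding the two inequalities gives

$$
\tfrac12M^2\le\langle z'-z,v\rangle\le\|z'-z\|M .
$$

This proves (2.6), and uniqueness follows on taking $z=z'$.

For $\beta=0$ there is nothing to prove unless $\alpha=0$, in which case $U_\beta$ does not depend on $\beta$. A weak cluster point $c_0$ of the solutions as $\beta\to0^+$ solves $(\mathcal P_{0,z})$, and (2.10) passes to the limit. All solutions of $(\mathcal P_{0,z})$ satisfy the first condition in (2.8). So the optimal state is unique and (2.6) follows as before. Since $u_0/d$ satisfies (H1), we have $u_0\ne0$ a.e., and $c_0=(\Delta u_0+k)/u_0$ is unique as well.

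(iii) Let $\beta>0$. Denote the solution triple for $z+t\xi$ by $(c^t,u^t,\lambda^t)$ and its difference quotient at $t=0$ by $(h_t,v_t,\mu_t)$. Then

$$
A(c_z)v_t=-h_tu^t,\qquad A(c^t)\mu_t=-\Delta(v_t-\xi)-h_t\lambda_z .
$$

By (2.6), $h_t$ is bounded in $L^2$. Consider a sequence $t\to0^+$ along which it converges weakly.

We have $u^t\to u_z$ uniformly and $A(c^t)\to A(c_z)$ in $\mathcal L(H^1_0,H^{-1})$. Multiplication by $\lambda_z$ is compact from $L^2$ to $H^{-1}$, as one sees by approximating $\lambda_z$ in $L^4$ by bounded functions. Hence $v_t$ and $\mu_t$ converge strongly in $H^1_0$, and

$$
t^{-1}(\lambda^tu^t-\lambda_zu_z)=\mu_tu^t+\lambda_zv_t
$$

converges in $L^2$. Lipschitz continuity of $\Pi$ and dominated convergence now show that $h_t$ converges strongly and that the limit solves (2.7).

It remains to show that (2.7) has only one solution. Let $(h,v,\mu)$ be the difference of two. At each point $\Pi'$ is nondecreasing and $1$-Lipschitz in its second argument, and it vanishes where $|\lambda_zu_z|>b\beta$. Therefore

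$$
\beta h^2\le h(\mu u_z+\lambda_zv),\qquad h=0\ \text{ where }|\lambda_zu_z|>b\beta .
$$

The two linear equations give $\int h\mu u_z=-\|v\|^2+\int\lambda_zhv$. With Lemma 2.2 and (2.8) we obtain

$$
M^2\le2\int\lambda_zhv\le\tfrac\beta2|h|_2^2+2\int W(\lambda_z,u_z)v^2\le\tfrac58M^2 .
$$

Thus $h=0$ and $v=0$, and then $\mu=0$. □

For Theorem 2.2 we construct two nearly optimal states whose midpoint is far from $\mathcal V$. Put $\sigma(x,s)=\max(z_1(x)s,z_2(x)s)$. We suppress the variable $x$.

**Definition:** A coefficient $c\in Q_{ad}$ is *saturated* on an open set $D\subset\Omega$ if $c\,u(c)=\sigma(u(c))$ a.e. on $D$.

**Lemma 2.3** *(a) Every element of $Q_{ad}$ can be modified on $D$ so as to become saturated on $D$.*

*(b) Let $c_\pm$ be saturated on $D$, with states $u_\pm$. There is a function $q$ with $0\le q\le b$ such that*

$$
A(q)(u_+-u_-)=(c_--c_+)u_-\mathbf 1_{\Omega\setminus D}.
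$$

*(c) For such $c_\pm$ and every $\phi\in C_c^\infty(D)$ with $\phi\ge0$, the midpoint $w=(u_++u_-)/2$ satisfies*

$$
\int\phi\,[\min(u_+,-u_-)]^+\le C\|\phi\|\operatorname{dist}(w,\mathcal V),
$$

*where $C$ does not depend on $D$, $c_\pm$ or $\phi$.*

**Lemma 2.4** *Let $\beta\ge0$, $z^*\in H^1_0$, $r>0$, $c_\pm\in Q_{ad}$ and $w=(u(c_+)+u(c_-))/2$. If*

$$
\tfrac12\big(J_{z^*}(c_+)+J_{z^*}(c_-)\big)-\min_{Q_{ad}}J_{z^*}<r\operatorname{dist}(w,\mathcal V),
$$

*then for some $z$ with $\|z-z^*\|\le r$ problem $(\mathcal P_{\beta,z})$ has two solutions with different states.*

**Proof of Theorem 2.2:** If $\beta>0$, put $R=\beta^{1/6}$. If $\beta=0$, let $R>0$ be any small number. Let $c_0$ solve $(\mathcal P_{\beta,u^\dagger})$, with state $u_0$ and adjoint state $\lambda_0$. By (2.1) and (2.4),

$$
\|\lambda_0\|\le\|u_0-u^\dagger\|=o(\sqrt\beta), \tag{2.11}
$$

and both norms vanish if $\beta=0$. By Lemma 2.1, $g_0=u_0/d$ tends to $g^\dagger$ in $C^1(\overline\Omega)$ as $\beta\to0$.

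(i) We choose a ball near the boundary. By (H3) there is a short curve in $\Gamma$ such that $g^\dagger$ has opposite signs at its ends and $|\nabla g^\dagger|\ge\kappa$ near it. Move this curve inwards by $4R$. For small $R$ the new curve contains a zero of $g_0$.

Take this zero as origin, and rotate the coordinates so that $\nabla g_0(0)=ae_1$ with $\kappa\le a\le C$. Write $B_s$ for the ball of radius $s$ around $0$. On $B_R$ we have $3R\le d\le5R$. The functions $\nabla g_0$ have a common modulus of continuity by Lemma 2.1, so $g_0=ax_1+o(R)$ on $B_R$. Consequently, on $B_R$,

$$
|u_0|\le CR^2,\qquad|\nabla u_0|\le CR,\qquad
u_0\operatorname{sign}x_1\ge\kappa R^2\ \text{ if }|x_1|\ge R/16. \tag{2.12}
$$

(ii) We construct two coefficients. Let $D=B_{R/4}$, and let $D'$ be the ball of radius $R/8$ around $Re_1/2$. By Lemma 2.3(a) there are coefficients $c_\pm$, saturated on $D$, with

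$$
c_+=z_1,\quad c_-=z_2\quad\text{on }D',\qquad c_\pm=c_0\quad\text{outside }D\cup D'.
$$

Put $u_\pm=u(c_\pm)$ and $v_\pm=u_\pm-u_0$. Then $A(c_\pm)v_\pm=-(c_\pm-c_0)u_0$, and the right hand side is bounded in modulus by $CR^2\mathbf 1_{B_R}$. Since $n\ge3$, the Newtonian potential of $\mathbf 1_{B_R}$ lies between $0$ and $CR^2$. The maximum principle, testing with $v_\pm$, and the interior gradient estimate give in turn

$$
|v_\pm|_\infty\le CR^4,\qquad\|v_\pm\|^2\le CR^{n+6},\qquad|\nabla v_\pm|\le CR^3\ \text{ on }D. \tag{2.13}
$$

In particular $u_-\ge\kappa R^2$ on $D'$. By Lemma 2.3(b), $y=u_+-u_-$ satisfies $A(q)y\ge\kappa R^2\mathbf 1_{D'}$. Thus $y\ge0$, and once $b\le R^{-2}$,

$$
-\Delta y+R^{-2}y\ge\kappa R^2\mathbf 1_{D'}.
$$

Let $\Psi$ solve $-\Delta\Psi+\Psi=\mathbf 1_{D'/R}$ in the unit ball with zero boundary values. It is continuous, positive in the interior, and independent of $R$. Comparison with $\kappa R^4\Psi(x/R)$ gives a constant $\kappa_1>0$ with

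$$
y\ge\kappa_1R^4\quad\text{on }D. \tag{2.14}
$$

(iii) We estimate the distance of $w=(u_++u_-)/2$ from $\mathcal V$. Write $x=(x_1,x')$ and consider the cylinder $|x_1|\le R/16$, $|x'|\le R/16$, which lies in $B_{R/8}$. By (2.12) and (2.13), $w$ changes sign on each of its segments parallel to $e_1$, and $|\nabla w|\le CR$ there. Each segment therefore contains an interval of length $\kappa R^3$ on which $|w|\le\kappa_1R^4/4$. On these intervals (2.14) gives

$$
\min(u_+,-u_-)=y/2-|w|\ge\kappa_1R^4/4 .
$$

Choose $0\le\phi\in C_c^\infty(D)$ with $\phi=1$ on $B_{R/8}$ and $\|\phi\|\le CR^{n/2-1}$. The integral in Lemma 2.3(c) is at least $\kappa R^4R^3R^{n-1}$, so

$$
\operatorname{dist}(w,\mathcal V)\ge\kappa R^{n/2+7}. \tag{2.15}
$$

(iv) We find a datum for which $c_\pm$ are nearly optimal. Let $\chi\in C_c^\infty(B_{2R})$ satisfy $0\le\chi\le1$, $\chi=1$ on $B_R$ and $|\nabla\chi|\le C/R$. Put

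$$
\lambda^*=(1-\chi)\lambda_0,\qquad z^*=u_0-(-\Delta)^{-1}A(c_0)\lambda^* .
$$

Since $d\le6R$ on $B_{2R}$, Hardy's inequality gives $\|\lambda^*\|\le C\|\lambda_0\|$. By (2.11), for small $\beta$,

$$
K^2\|\lambda^*\|\le\sqrt\beta,\qquad\|z^*-u^\dagger\|\le C\sqrt\beta\le CR^3 .
$$

The adjoint state of the pair $(c_0,z^*)$ is $\lambda^*$. Hence (2.2) reads

$$
J_{z^*}(c)-J_{z^*}(c_0)=\tfrac12M^2-\int\lambda^*hv+\int(1-\chi)(\beta c_0-\lambda_0u_0)h+\beta\int\chi c_0h .
$$

The sum of the first two terms is nonnegative by (2.5), and the third is nonnegative by (2.3). The last has modulus at most $C\beta R^n\le CR^{n+6}$. Thus $J_{z^*}(c_0)\le\min J_{z^*}+CR^{n+6}$.

For $c=c_\pm$, the function $h$ is supported where $\chi=1$, so the second and third terms vanish. Moreover $M^2\le CR^{n+6}$ by (2.13). It follows that

$$
J_{z^*}(c_\pm)\le\min J_{z^*}+CR^{n+6}.
$$

In view of (2.15), Lemma 2.4 applies with $r=CR^{n/2-1}$ for a sufficiently large constant. Therefore

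$$
\rho(\beta)\le CR^3+CR^{n/2-1}\le CR^{n/2-1}.
$$

For $\beta>0$ this is the assertion. For $\beta=0$ we let $R\to0$. □

**Proof of Lemma 2.1:** Since limits are identified by convergence in $H^1_0$, it suffices to show that $\{u/d:u\in\mathcal V\}$ is relatively compact in $C^1(\overline\Omega)$. Division by $d$ maps $C^{2,1/2}$ functions vanishing on $\Gamma$ boundedly into $C^{1,1/2}$. This follows by writing the quotient as an average of the derivative along the normal. It takes care of the fixed function $(-\Delta)^{-1}k$.

It remains to treat $w=(-\Delta)^{-1}f$ with $f=cu$, where $|f|\le Cd$. Put $r_j=2^{-j}\max d$ and write $w=\sum_{j\ge1}w_j$ with

$$
w_j=(-\Delta)^{-1}\big(f\,\mathbf 1_{\{r_j<d\le2r_j\}}\big).
$$

The $W^{2,p}$ estimate gives $|w_j|_{C^{1,1/2}}\le Cr_j$. For fixed $j$, $w_j$ is also bounded in $C^{2,1/2}$ on $\{d\le r_j/2\}$. Thus $w_j/d$ ranges over a bounded subset of $C^{1,1/2}(\overline\Omega)$. The lemma will follow from the summable bound

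$$
|w_j/d|_{C^1}\le Cr_j^{1/2}\quad\text{for large }j.
$$

Only the gradient near $\Gamma$ needs an argument. Let $x$ have nearest boundary point $\bar x$. Then $\nabla w_j(\bar x)=a\nabla d(\bar x)$ for a number $a$ with $|a|\le Cr_j$. The function $\tilde w=w_j-ad$ and its gradient vanish at $\bar x$, so

$$
|\tilde w|\le Cr_j|\cdot-\bar x|^{3/2},\qquad|\nabla\tilde w|\le Cr_j|\cdot-\bar x|^{1/2}.
$$

Furthermore

$$
\nabla(w_j/d)=d^{-2}(d\nabla\tilde w-\tilde w\nabla d).
$$

This gives the bound at $x$ if $d(x)\ge r_j/2$.

Let $d(x)<r_j/2$. Within distance $r_j$ of $\bar x$ we have $\Delta\tilde w=-a\Delta d$ in $\Omega$ and $\tilde w=0$ on $\Gamma$. The rescaled boundary Schauder estimate gives

$$
|D^2\tilde w|\le C(r_j^{-2}r_j^{5/2}+|a|)\le Cr_j^{1/2}
$$

on the segment from $\bar x$ to $x$. Hence $|\nabla\tilde w(x)|\le Cr_j^{1/2}d(x)$ and $|\tilde w(x)|\le Cr_j^{1/2}d(x)^2$, which again gives the bound. □

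**Proof of Lemma 2.2:** By (H1) and uniform continuity we can choose $\mathcal G$, $\kappa$ and $r_0$ with the following property. On each axis-parallel cube in $\Omega$ of side at most $r_0$, each $g\in\mathcal G$ satisfies either $|g|\ge\kappa$ throughout, or $|\partial_ig|\ge\kappa$ throughout for some $i$. Under (H2) we also arrange that $|g|\ge\kappa$ in a fixed neighborhood of $\Gamma$.

Take a Whitney decomposition [14] of $\Omega$ into nonoverlapping cubes $T$ of side $r=r_T\le r_0$, with $\kappa r\le d\le Cr$ on $T$. Put $g=u/d$ and

$$
N_T(v)^2=\int_T\big(|\nabla v|^2+r^{-2}v^2\big),\qquad I_T=\int_TW(\lambda,u)v^2 .
$$

By Hardy's inequality, $\sum_TN_T(v)^2\le C\|v\|^2$, and likewise for $\lambda$.

(i) We estimate a single cube. Fix a coordinate direction, say $x_1$. Let $\Lambda(x')$ and $V(x')$ be the suprema of $|\lambda|$ and $|v|$ along the corresponding segments of $T$. On a unit cube,

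$$
V^3\le\int|v|^3dx_1+3\int v^2|\partial_1v|\,dx_1 .
$$

Since $H^1\subset L^4$, this gives $|V|_3\le C|v|_{H^1}$. Hölder's inequality and scaling yield

$$
\int\Lambda V^2dx'\le Cr^{2-n/2}N_T(\lambda)N_T(v)^2,
$$

where the integration is omitted if $n=1$. The definition of $W$ implies

$$
W\le\frac{2b|\lambda|}{|u|},\qquad W\le\min\Big(\frac{\lambda^2}\beta,\frac{4b^2\beta}{u^2}\Big).
$$

If $|g|\ge m>0$ on $T$, the first bound gives $\int W\,dx_1\le C\Lambda/m$, and so

$$
I_T\le Cm^{-1}r^{2-n/2}N_T(\lambda)N_T(v)^2. \tag{2.16}
$$

If $|\partial_1g|\ge\kappa$ on $T$, we substitute $s=g$ in the second bound and obtain

$$
\int W\,dx_1\le C\int_{\mathbb R}\min\Big(\frac{\Lambda^2}\beta,\frac\beta{r^2s^2}\Big)ds\le\frac{C\Lambda}r .
$$

Both alternatives therefore give, for every cube,

$$
I_T\le Cr^{1-n/2}N_T(\lambda)N_T(v)^2. \tag{2.17}
$$

If $n\le2$, summing (2.17) proves the lemma. Under (H2) we use (2.16) with $m=\kappa$ for the small cubes and (2.17) for the others.

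(ii) Let $n\in\{3,4\}$ and $R=\beta^{1/6}$, so that $R^{1-n/2}=\beta^{-(n-2)/12}$. The cubes with $r\ge R$ contribute at most $CR^{1-n/2}\|\lambda\|\|v\|^2$ by (2.17). By (2.16), so do the cubes with $r<R$ on which $|g|\ge R$.

Let $E$ be the union of the remaining cubes. Choose a smooth $\zeta$ which equals $1$ near $E$, is supported within distance $R$ of $E$, and satisfies $|D^j\zeta|\le CR^{-j}$ for $j\le2$. On its support we have $d\le CR$ and $|g|\le CR$, hence $|u|\le CR^2$.

Put $\psi=\zeta v$ and $M^2=\|v\|^2+R^6|h|_2^2$. Hardy's inequality and the assumption on $\Delta v$ give

$$
\|\psi\|\le CM,\qquad
|\psi|_{H^2}\le C|\Delta\psi|_2\le C(R^{-1}\|v\|+R^2|h|_2)\le CR^{-1}M .
$$

For $F=|\nabla\psi|+|\psi|/d$, the inequalities of Hardy and Gagliardo–Nirenberg yield

$$
|F|_4\le C|\nabla\psi|_4\le C\|\psi\|^{1-n/4}|\psi|_{H^2}^{n/4}\le CR^{-n/4}M .
$$

On a cube $T\subset E$ we have $N_T(v)^2\le Cr^{n/2}|F|^2_{L^4(T)}$. By (2.17) and the Cauchy–Schwarz inequality,

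$$
\sum_{T\subset E}I_T\le CR\sum_{T\subset E}N_T(\lambda)|F|^2_{L^4(T)}\le CR\|\lambda\|\,|F|_4^2\le CR^{1-n/2}\|\lambda\|M^2 .\qquad\square
$$

**Proof of Lemma 2.3:** Given $\tilde c\in Q_{ad}$, let $f(x,s)$ equal $\sigma(x,s)$ on $D$ and $\tilde c(x)s$ elsewhere. It is nondecreasing and Lipschitz in $s$, so $-\Delta u+f(x,u)=k$ has a solution in $H^1_0$. Put $c=f(x,u)/u$ where $u\ne0$, and $c=\tilde c$ elsewhere. This proves (a).

For (b), subtract the state equations. Take $q=c_+$ outside $D$, and on $D$ take the difference quotient of $\sigma$, which lies in $[0,b]$.

For (c), note that $\sigma(s)=\frac12(z_1+z_2)s+\frac12(z_2-z_1)|s|$. On $D$ this gives

$$
\Delta w+k-\sigma(w)=\tfrac12\big(\sigma(u_+)+\sigma(u_-)\big)-\sigma(w)\ge\tfrac\gamma2[\min(u_+,-u_-)]^+ .
$$

Every $\bar u\in\mathcal V$ satisfies $\Delta\bar u+k-\sigma(\bar u)\le0$. Subtracting and testing with $\phi$, we find

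$$
\tfrac\gamma2\int\phi\,[\min(u_+,-u_-)]^+\le\langle\phi,\bar u-w\rangle+b|\phi|_2|\bar u-w|_2\le C\|\phi\|\,\|\bar u-w\|.\qquad\square
$$

**Proof of Lemma 2.4:** Define

$$
m(\xi)=\min_{c\in Q_{ad}}\big\{J_{z^*}(c)+\langle\xi,w-u(c)\rangle\big\}.
$$

The minimizers are exactly the solutions for the datum $z^*+\xi$. Averaging over $c_\pm$ shows that

$$
m(\xi)\le\tfrac12\big(J_{z^*}(c_+)+J_{z^*}(c_-)\big).
$$

Being concave and continuous, $m$ attains its maximum over the ball $\|\xi\|\le r$ at some $\bar\xi$. Suppose that all solutions for $z^*+\bar\xi$ have the same state $\bar u$.

For $\|\xi\|\le r$ and $0<t<1$, let $c_t$ be a minimizer for $\xi_t=\bar\xi+t(\xi-\bar\xi)$. Then

$$
m(\bar\xi)\ge m(\xi_t)\ge m(\bar\xi)+t\langle\xi-\bar\xi,w-u(c_t)\rangle .
$$

Weak cluster points of $c_t$ as $t\to0$ are minimizers for $\bar\xi$, so $u(c_t)\to\bar u$. Thus $\langle\xi-\bar\xi,w-\bar u\rangle\le0$ on the whole ball, that is, $\langle\bar\xi,w-\bar u\rangle=r\|w-\bar u\|$. It follows that

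$$
m(\bar\xi)\ge\min J_{z^*}+r\operatorname{dist}(w,\mathcal V),
$$

which contradicts the assumption. □

## 3 Applications

We now show that the two theorems cover generic sources, and that some nondegeneracy is indispensable in Theorem 2.1.

### 3.1 Generic sources

**Corollary 3.1** *Let $\hat c\in Q_{ad}$ and $k_0$ belong to $C^\infty(\overline\Omega)$. For $t\in\mathbb R$ take $k=k_0+t$ and $u^\dagger=u(\hat c)$. For almost every $t$ the following holds for all small $\beta\ge0$, with constants depending on $t$.*

*(a) If $n\le2$, or if the normal derivative of $u^\dagger$ has no zero, then $\rho(\beta)\ge\kappa$.*

*(b) In all other cases,*

$$
\kappa\beta^{(n-2)/12}\le\rho(\beta)\le C\beta^{(n-2)/12}.
$$

**Proof:** Put $u^0=A(\hat c)^{-1}k_0$ and $e=A(\hat c)^{-1}1$. By the strong maximum principle and Hopf's lemma, the smooth function $e/d$ is positive on $\overline\Omega$. Hence $u^0/e$ is smooth on $\overline\Omega$, and

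$$
g^\dagger=(e/d)(u^0/e+t).
$$

By Sard's theorem, for almost every $t$ the number $-t$ is a regular value of $u^0/e$ on $\Omega$ and of its restriction to $\Gamma$. Then (H1) holds, together with (H2) or (H3). Theorems 2.1 and 2.2 finish the proof. □

Both alternatives occur for states which change sign. On the unit ball, $(1-4|x|^2)(1-|x|^2)$ satisfies (H1) and (H2). For $n\ge2$, the state $x_1(1-|x|^2)$ satisfies (H1) and (H3). For the latter state no regularization is needed for uniqueness on the disk, whereas the threshold on the three-dimensional ball is of order $\delta^{12}$. All three hypotheses persist under small $C^1$ changes of $g^\dagger$.

The number $\rho(0)$ is the reach of $\mathcal V$ at $u^\dagger$ in the sense of Federer [7]. For the sources of Corollary 3.1 it vanishes exactly when $n\ge3$ and the boundary flux has a zero.

### 3.2 States with flat zeros

**Theorem 3.1** *Let $z_1,z_2$ be constant.*

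*(a) There are $k\in C^\infty(\overline\Omega)$ and $u^\dagger\in\mathcal V$ such that $\kappa\sqrt\beta\le\rho(\beta)\le C\sqrt\beta$ for all small $\beta>0$.*

*(b) Let $\varphi(\beta)\to\infty$ as $\beta\to0^+$. There are $k\in C^\infty(\overline\Omega)$ and $u^\dagger\in\mathcal V$, with $u^\dagger\ne0$ a.e., such that $\rho(\beta)\le\varphi(\beta)\sqrt\beta$ for all small $\beta>0$.*

**Proof:** Assume that $0\in\Omega$. Choose a ball $D=B_{2a}$ and a ball $D'$, both with closure in $\Omega$, such that $\overline{D'}\subset\{x_1>2a\}$. Let $\hat c\in Q_{ad}$ be smooth, with $\hat c=z_2$ on $D$ and $\hat c=(z_1+z_2)/2$ on $D'$. For a smooth $F\ge0$ which is positive on $(2a,\infty)$, put

$$
u^\dagger=F(x_1)\,d,\qquad k=A(\hat c)u^\dagger .
$$

Since $u^\dagger\ge0$, the coefficient $\hat c$ is saturated on $D$.

For $0<\tau\le\gamma/2$, let $c_\pm$ be saturated on $D$ and equal to $\hat c\mp\tau\mathbf 1_{D'}$ outside $D$. Lemma 2.3(b), applied to the pairs $(c_\pm,\hat c)$, gives

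$$
A(q_\pm)(u_\pm-u^\dagger)=\pm\tau u^\dagger\mathbf 1_{D'},\qquad0\le q_\pm\le b .
$$

Hence $\|u_\pm-u^\dagger\|\le C\tau$. By comparison and the strong maximum principle,

$$
\pm(u_\pm-u^\dagger)\ge\tau A(b)^{-1}(u^\dagger\mathbf 1_{D'})\ge\kappa_2\tau\quad\text{on }D
$$

with a constant $\kappa_2>0$.

Take $\tau=2\sqrt\beta/\kappa_2$. Then $J_{u^\dagger}(c_\pm)\le C\beta$, and $\min(u_+,-u_-)\ge\sqrt\beta$ at the points of $D$ where $u^\dagger\le\sqrt\beta$. Let $\omega(\beta)$ be the measure of $\{x\in B_a:u^\dagger(x)\le\sqrt\beta\}$. Lemma 2.3(c), with a fixed $\phi$ equal to $1$ on $B_a$, gives

$$
\operatorname{dist}\big(\tfrac12(u_++u_-),\mathcal V\big)\ge\kappa\sqrt\beta\,\omega(\beta).
$$

Since $\min J_{u^\dagger}\ge0$, Lemma 2.4 with $z^*=u^\dagger$ implies

$$
\rho(\beta)\le C\sqrt\beta/\omega(\beta). \tag{3.1}
$$

For (a), choose $F=0$ on $(-\infty,2a]$. Then $\omega$ is a positive constant, and Proposition 2.1 supplies the lower bound.

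For (b), choose $\beta_j\downarrow0$ such that $\varphi\ge j^2$ on $(0,\beta_j]$. Choose a smooth $F$, positive except at $0$, with

$$
F\cdot\max d\le\sqrt{\beta_{j+1}}\quad\text{on }[-1/j,1/j]\quad\text{for every }j.
$$

A sum of bump functions with compact supports in $\mathbb R\setminus\{0\}$ and sufficiently small coefficients has these properties. For $\beta_{j+1}\le\beta\le\beta_j$ we then have $\omega(\beta)\ge\kappa/j$. By (3.1), $\rho(\beta)\le Cj\sqrt\beta\le\varphi(\beta)\sqrt\beta$ for large $j$. □

By part (a) and Remark 2.1, the square in (1.1) cannot be replaced by any function of smaller order if uniqueness or continuity of global solutions is to hold for all sources. Part (b) shows that this remains so when the exact state determines the coefficient uniquely.
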